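# Graded d-Separation in Singularly Perturbed Continuous-Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Eliminating the fast components of a continuous-time Bayesian network creates conditional independencies that the original network lacks. For example, two children of a common fast parent can become independent. These statements hold only in the limit where the ratio $\epsilon$ of time scales vanishes. We ask to what order in $\epsilon$ each of them holds. We consider finite networks, possibly cyclic, with positive rates and independent initial states, on a fixed time interval. For any three disjoint sets of slow components, we prove that the conditional mutual information of their trajectories is at most of order $\epsilon^\kappa$. For almost all parameters it is exactly of this order. The exponent $\kappa$ depends only on the graph and the three sets, and is found by shortest-path computations. It is positive precisely when the reduced graph separates the sets, and infinite precisely when the original graph does. Every positive integer occurs.

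## 1 Introduction

A *continuous-time Bayesian network* (CTBN) describes a Markov process with many components by a directed graph. The transition rates of each component depend on the current states of its parents (Nodelman et al. [2002]). Separation in the graph implies conditional independence of entire trajectories (Didelez [2007]; see Bregoli et al. [2023], Proposition 1). When some components are not observed, a hidden common parent leaves a dependence between its children, which is recorded by a bidirected edge (Mogensen and Hansen [2020]).

Friedman and Kupferman [2006] found that this changes when the hidden components are faster than the rest by a factor $1/\epsilon$. As $\epsilon\to0$, the slow components converge to a reduced CTBN, and a shared fast parent contributes no edge between its children. The slow components are therefore described by two graphs. One applies at every $\epsilon>0$. The other applies in the limit, and asserts more independencies.

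Neither graph says how accurate these additional independencies are. Some might fail by an amount $\epsilon$ and others by $\epsilon^5$, with very different consequences for approximation and for testing. Several lines of work come close to this question. Hufton et al. [2018] compute the first correction to the master equation of a system in a fast environment. Nicoletti and Busiello [2024] determine which layers of a multiscale system share information, at a single time, in the limit of infinite separation. Raiola et al. [2026] use the scaling of mutual information rates to recover interactions across time scales. For ordinary Bayesian networks, Meek [1995] proves that d-connection implies dependence for almost all parameters, and Chaudhuri and Richardson [2003] compare strengths of Gaussian dependence through the structure of connecting paths. We know of no earlier result that gives the order of every conditional dependence among the slow trajectories of a general network.

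We determine this order here, for CTBNs with positive rates and independent initial states, observed over a fixed time interval. The answer is a weighted form of d-separation. Edges of the reduced graph are free, while links through shared fast ancestors have a cost that depends on which components are observed. The resulting exponent gives an upper bound for all parameters. It is attained for almost all parameters, on every graph and for all state spaces with at least two states.

## 2 Continuous-time Bayesian networks and their reduction

Let $\mathcal G$ be a finite directed graph without self-loops; cycles are allowed. Each node $v$ carries a component $X_v$ with a finite state space $S_v$, where $|S_v|\ge2$. The nodes are divided into *slow* and *fast* ones. When its parents $\mathrm{Par}(v)$ are in state $u$, a slow component jumps from $x$ to $x'$ at rate $q^v_{x,x'|u}$, and a fast component does so at rate $q^v_{x,x'|u}/\epsilon$. The diagonal entries $q^v_{x,x|u}$ make the rows sum to zero.

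**Assumption 2.1** *All off-diagonal conditional rates are positive. At time zero the components are independent, with strictly positive distributions $P_{0,v}$.*

We write $\theta$ for the collection of rates $q$ and initial distributions, none of which depends on $\epsilon$. These collections form an open convex subset $\Theta$ of an affine space.

For a slow node $i$, let $F(i)$ be the set of fast nodes that have a directed path to $i$ on which only $i$ is slow. Two relations between distinct slow nodes will be used.

- There is a *reduced edge* $j\to i$ if $j$ is a parent of $i$ or of a member of $F(i)$. These are the edges of the reduced CTBN of Friedman and Kupferman [2006].
- The nodes are *siblings*, written $i\leftrightarrow j$, if $F(i)\cap F(j)\neq\emptyset$. These are the bidirected edges that the reduction discards.

Let $A,B,C$ be disjoint sets of slow nodes, with $A$ and $B$ nonempty. The nodes of $O=A\cup B\cup C$ are called *observed*. Let $W$ be the set of slow ancestors of $O$, including $O$ itself. The nodes of $H=W\setminus O$ are called *hidden*.

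We use d-separation in its pruning form (Darwiche [2009]). Keep only the ancestors of $O$, and delete all edges that leave $C$. The graph *separates* $A$ from $B$ given $C$ if no path then joins $A$ to $B$, with directions ignored.

## 3 Residual dependence between slow components

Fix a horizon $T>0$. Let $\mathcal I_\epsilon(A;B|C)$ be the conditional mutual information between the trajectories of $A$ and of $B$ on $[0,T]$, given the trajectory of $C$ on $[0,T]$.

**Definition 3.1** *The* cost *of a nonempty set $D\subseteq W$ with $n_O$ observed nodes and $n_H$ hidden nodes is*
$$
w(D)=\begin{cases} n_O+2n_H-1, & n_O\ge1,\\ 2n_H-2, & n_O=0.\end{cases}\tag{1}
$$
*The cost of a partition of $W$ is the sum of the costs of its blocks.*

Only singletons have cost zero.

**Definition 3.2** *A* cluster *is a nonempty subset of $W$ that is connected by the sibling relations among its own members. A partition of $W$ into clusters is* connecting *if one can pass from $A$ to $B$ by moves of two kinds: between members of one block, and in either direction along a reduced edge $j\to i$ with $i,j\in W$ and $j\notin C$. The* separation exponent *$\kappa(A,B|C)$ is the least cost of a connecting partition, or $\infty$ if there is none.*

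We write $f\lesssim g$ if $f\le Kg$ for all small $\epsilon$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the network and on $T$. The following is our main result. It is proved in Appendix A.

**Theorem 3.1** *Suppose Assumption 2.1 holds, and let $\kappa=\kappa(A,B|C)$. If $\kappa=\infty$, then $\mathcal I_\epsilon(A;B|C)=0$ for all $\theta$ and $\epsilon$. If $\kappa<\infty$, the following hold.*

1. *For every $\theta\in\Theta$, either $\mathcal I_\epsilon(A;B|C)\asymp\epsilon^{k}$ for some integer $k\ge\kappa$, or $\mathcal I_\epsilon(A;B|C)\lesssim e^{-\gamma/\epsilon}$ for some $\gamma>0$.*
2. *For every $\theta$ outside the zero set of a nonzero real-analytic function on $\Theta$, and hence on an open dense set of full measure,*
$$\mathcal I_\epsilon(A;B|C)\asymp\epsilon^{\kappa}.$$

*Remark.* The intuition behind (1) is that a cluster matters only when transitions of all its members are within a time of order $\epsilon$ of one another. For $n_O$ observed members, such a coincidence has probability of order $\epsilon^{n_O-1}$. For a hidden member we must average over the transition time, which multiplies the effect on the likelihood by $\epsilon$. Information is quadratic in a small change of likelihood, so hidden members count twice.

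**Example 3.1** Let $X_1$ and $X_2$ be slow, with a single common fast parent. Give them slow children $Y_1$ and $Y_2$, respectively. For almost all parameters,
$$\mathcal I_\epsilon(X_1;X_2)\asymp\epsilon,\qquad \mathcal I_\epsilon(X_1;Y_2)\asymp\epsilon^2,\qquad \mathcal I_\epsilon(Y_1;Y_2)\asymp\epsilon^2 .$$
Replacing one sibling by its child loses a power of $\epsilon$. Replacing the second loses no further power.

The exponent also gives the amount of data needed to see the dependence. Let $P$ be the law of the observed trajectories. Let $P^*$ have the same marginals on $A\cup C$ and on $B\cup C$, with $A$ and $B$ conditionally independent given $C$.

**Corollary 3.1** *Suppose $1\le\kappa<\infty$ and $\theta$ is as in Theorem 3.1(2). The least number of independent samples needed to distinguish $P$ from $P^*$, with both error probabilities at most $1/3$, is $\asymp\epsilon^{-\kappa}$.*

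*Proof.* Lemmas A.1 and A.2 show that the squared Hellinger distance $\mathcal H_\epsilon$ between $P$ and $P^*$ is also $\asymp\epsilon^\kappa$. For $n$ samples, the Hellinger affinity is $\rho=(1-\mathcal H_\epsilon/2)^n$. The total variation distance lies between $1-\rho$ and $\sqrt{1-\rho^2}$. ∎

## 4 The separation exponent

### 4.1 Between the two graphs

The only partition of cost zero consists of singletons. Thus $\kappa>0$ precisely when the reduced graph separates $A$ from $B$ given $C$.

Likewise, $\kappa=\infty$ precisely when $\mathcal G$ separates them. In one direction, the moves of Definition 3.2 can be followed in the pruned graph $\mathcal G$. In the other, take a path in that graph, and replace each fast node $u$ by some $i\in W$ with $u\in F(i)$. Consecutive nodes are then equal, siblings, or joined by a reduced edge whose tail is outside $C$. Hence the partition into maximal clusters is connecting.

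The intermediate values also give consistent notions of independence.

**Corollary 4.1** *For disjoint sets of slow nodes,*
$$\kappa(A,B\cup B'|C)=\min\{\kappa(A,B|C),\ \kappa(A,B'|B\cup C)\}.$$
*Consequently, for each $k$, the relation $\kappa(A,B|C)\ge k$ satisfies the semigraphoid axioms.*

*Proof.* Choose $\theta$ outside the exceptional sets of all three triples, and apply the chain rule for mutual information. ∎

### 4.2 Computing the exponent

The cost has two elementary properties.

**(W1)** Refining a partition does not increase its cost. Indeed, $w(D)=2(|D|-1)-(n_O-1)_+$. Splitting a block in two lowers the first term by two in total, and lowers the subtracted term by at most one.

**(W2)** If $D\cap D'\ne\emptyset$, then $w(D\cup D')\le w(D)+w(D')$. Indeed, $w(D)$ is the least weight of a spanning tree on $D$ when pairs of observed nodes have weight one and all other pairs have weight two.

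They lead to the following procedure.

1. Find $W$, the reduced edges and the sibling relations.
2. Give observed nodes weight one and hidden nodes weight two. For $i,j\in W$, let $\ell_1(i,j)$ be the least number of edges on a sibling path in $W$ from $i$ to $j$. Let $\ell_2(i,j)$ be the least total node weight of such a path, endpoints included. Set $\ell(i,j)=\min\{2\ell_1(i,j),\ \ell_2(i,j)-1\}$.
3. Join each pair $i,j$ by an undirected edge of length $\ell(i,j)$. Add an undirected edge of length zero for each reduced edge in $W$ whose tail is outside $C$. Return the distance from $A$ to $B$.

**Theorem 4.1** *This procedure computes $\kappa(A,B|C)$ in time polynomial in the size of $\mathcal G$.*

*Proof.* We have $w(D)=\min\{2|D|-2,\ n_O+2n_H-1\}$. Hence $\ell(i,j)$ is the least cost of the node set of a sibling path from $i$ to $j$.

Given a connecting partition, choose a route from $A$ to $B$ that visits each block at most once, and cross each block along a sibling path. By (W1), its length is at most the cost of the partition.

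Conversely, take the sibling paths used by a shortest route. Merge those that overlap, and add the remaining nodes as singletons. This is a connecting partition, and by (W2) its cost is at most the length of the route. All steps of the procedure are reachability or shortest-path computations. ∎

## 5 Examples

The orders stated here hold for almost all parameters.

**Example 5.1** Take the network of Example 4.2 in Friedman and Kupferman [2006]. The nodes $3$ and $4$ are fast, and
$$\mathrm{Par}(3)=\{1\},\quad \mathrm{Par}(4)=\{1,2\},\quad \mathrm{Par}(5)=\{1,3,4\},\quad \mathrm{Par}(6)=\{3\}.$$
The reduced edges are $1\to5$, $2\to5$ and $1\to6$. The only siblings are $5\leftrightarrow6$. We obtain
$$\mathcal I_\epsilon(X_5;X_6|X_1)\asymp\epsilon,\qquad \mathcal I_\epsilon(X_2;X_6|X_1)=0,\qquad \mathcal I_\epsilon(X_2;X_6|X_1,X_5)\asymp\epsilon .$$
All three quantities vanish in the reduced CTBN.

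**Example 5.2** Let $X_0,\dots,X_m$ be slow, and give each consecutive pair its own fast parent. Give each $X_j$ a slow child $Y_j$. In each of the following queries, a connecting partition must have $\{X_0,\dots,X_m\}$ as a block.

| Quantity | Exponent |
|---|---|
| $\mathcal I_\epsilon(X_0;X_m\mid X_1,\dots,X_{m-1})$ | $m$ |
| $\mathcal I_\epsilon(X_0;X_m\mid Y_1,\dots,Y_{m-1})$ | $2m-1$ |
| $\mathcal I_\epsilon(Y_0;Y_m\mid Y_1,\dots,Y_{m-1})$ | $2m$ |

Thus every positive integer occurs. The second row also shows that the cost is not a sum over individual links. For $m=2$, each of the two links costs two by itself, but together they cost three.

## 6 Discussion

The reduced graph and the original graph are the two ends of a nested family of independence models, indexed by the order of accuracy in $\epsilon$. To recover the whole family, it suffices to keep the sibling relation along with the reduced graph. No other feature of the fast subnetwork affects the generic exponents.

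The result also has a consequence for structure learning. A dependence of exponent $\kappa$ cannot be detected from much fewer than $\epsilon^{-\kappa}$ trajectories of fixed length. Different dependencies therefore become detectable at sample sizes that differ by powers of $1/\epsilon$.

We have not estimated how the constants grow with $T$ or with the size of the network. We have also assumed one fast time scale, and that no fast component is observed. Removing these restrictions remains open.

## A Proof of Theorem 3.1

We first replace mutual information by the norm of a determinant, which has an analytic expansion in $\epsilon$. A cumulant expansion bounds this norm from above. We then show that the coefficient of $\epsilon^\kappa$ cannot vanish identically on a particular family of networks.

Several of the tools are classical. Cumulants of rapidly fluctuating coefficients are used by van Kampen [1974]. Exchanging two copies of a system on a connected set is the device of van den Berg [1993]. Proving dependence on a tree-shaped subgraph, and then passing to generic parameters, follows Geiger and Pearl [1990] and Meek [1995].

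The ancestors of $O$ form a CTBN of their own (Friedman and Kupferman [2006], Theorem 4.1), so we discard all other nodes. The letters $K$ and $\gamma$ denote positive constants that may change from line to line. They do not depend on $\epsilon$ or on the trajectories.

### A.1 A determinant that measures dependence

For each node $v$, fix a map $\sigma_v$ from $S_v$ onto $\{-1,1\}$, and a strictly positive distribution $\nu_v$ under which $\sigma_v$ has mean zero. Write $\sigma_v(t)=\sigma_v(X_v(t))$.

Let $E$ denote expectation under the following reference law. The slow components are independent. Component $i$ starts from $\nu_i$, and is redrawn from $\nu_i$ at the rings of a Poisson clock of rate one. Its *record* consists of its initial state, its rings and its draws. A ring is *silent* if it leaves the state unchanged. Given the trajectory, the silent rings form a Poisson process of intensity $\nu_i(X_i(t))$.

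Let $E_{\rm f}$ denote expectation over the fast components, run with their true rates along prescribed slow trajectories. For $i\in W$, put
$$
L_i=\frac{P_{0,i}(X_i(0))}{\nu_i(X_i(0))}\prod_{\text{rings }t\text{ of }i}\frac{\delta_{X_i(t-),X_i(t)}+q^i_{X_i(t-),X_i(t)|X_{\mathrm{Par}(i)}(t)}}{\nu_i(X_i(t))}.
$$
The factors at silent rings may be negative, which causes no difficulty. Averaging over the silent rings replaces their product by
$$\exp\int_0^T\Big(1-\nu_i(X_i(t))+q^i_{X_i(t),X_i(t)|X_{\mathrm{Par}(i)}(t)}\Big)dt.$$
The result, $\bar L_i$, is the usual CTBN likelihood factor (Nodelman et al. [2003]) relative to the reference law. The density of the observed trajectories $a,b,c$ is therefore
$$
p(a,b,c)=E\Big[E_{\rm f}\prod_{i\in W}L_i\ \Big|\ a,b,c\Big].\tag{2}
$$

It is also the average of $\prod_{i\in O}\bar L_i$ over all unobserved components, run along the prescribed observed trajectories. If these trajectories have $n$ jumps, positivity of the slow rates gives
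$$K^{-n-1}\le p\le K^{n+1}.\tag{3}$$
Such bounds also hold for the marginal densities, and hence for the density $p^*=p(a,c)p(b,c)/p(c)$ of $P^*$.

Let $a',b'$ be independent reference copies of $a,b$. Let $N_0$ be the total number of jumps in $a,a',b,b',c$. Define
$$
\Delta=p(a,b,c)\,p(a',b',c)-p(a',b,c)\,p(a,b',c),\qquad \|f\|_r^2=E[r^{N_0}f^2]\quad(r>0),
$$
and let $\mathcal H_\epsilon=E(\sqrt p-\sqrt{p^*})^2$.

**Lemma A.1** *For each $\theta$ there are $r_1,r_2>0$ such that, for all $\epsilon$,*
$$\gamma\|\Delta\|^2_{r_1}\le\mathcal H_\epsilon\le\mathcal I_\epsilon\le K\|\Delta\|_{r_2}^2 .$$

*Proof.* The information $\mathcal I_\epsilon$ is the relative entropy of $P$ with respect to $P^*$. It therefore lies between $\mathcal H_\epsilon$ and $E[(p-p^*)^2/p^*]$. Since
$$p-p^*=E[\Delta\,|\,a,b,c]/p(c),$$
Jensen's inequality and (3) give the upper bound for large $r_2$.

The determinant formed from $p^*$ is zero. Hence $|\Delta|$ is at most $K^{N_0+1}$ times the sum of $|\sqrt p-\sqrt{p^*}|$ over the four arguments that occur in $\Delta$. Taking $r_1$ small gives the lower bound. ∎

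### A.2 Expansion in $\epsilon$

Put $J_\epsilon(\theta,\theta',r)=E[r^{N_0}\Delta_\theta\Delta_{\theta'}]$.

**Lemma A.2** *Each point of $\Theta\times\Theta\times(0,\infty)$ has a complex neighborhood on which, uniformly for small $\epsilon>0$,*
$$
\Big|J_\epsilon-\sum_{k\ge0}j_k(\theta,\theta',r)\,\epsilon^k\Big|\le Ke^{-\gamma/\epsilon}.\tag{4}
$$
*The series is jointly holomorphic in the parameters and in $\epsilon$ near zero. The coefficients $j_k$ are real-analytic on all of $\Theta\times\Theta\times(0,\infty)$. Moreover,*
$$k(\theta)=\inf\{k:\ j_k(\theta,\theta,r)\neq0\}$$
*does not depend on $r$.*

*Proof.* Suppose the observed trajectory visits the states $y_0,\dots,y_n$ for durations $s_0,\dots,s_n$. The forward equation for the unobserved components gives
$$
p=\boldsymbol u_{y_0}^{\top}e^{s_0(\mathbb F_{y_0}/\epsilon+\mathbb M_{y_0})}\,\mathbb M_{y_0,y_1}\cdots\mathbb M_{y_{n-1},y_n}\,e^{s_n(\mathbb F_{y_n}/\epsilon+\mathbb M_{y_n})}\boldsymbol 1 .
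$$
The matrices are indexed by the unobserved states. Here $\mathbb F_y$ is the fast rate matrix with all slow components frozen. All the vectors and matrices are polynomial in $\theta$ and independent of $\epsilon$. The formula also defines $p$ for complex $\theta$.

The quantity $J_\epsilon$ is a signed sum of four terms, each the weighted expectation of a product of four densities. Write such a product as a tensor product, and integrate over the reference trajectories. The sum over the number of jumps is the Dyson series of
$$\boldsymbol u^{\top}e^{T(\mathbb F/\epsilon+\mathbb M)}\boldsymbol 1 .$$
These matrices are indexed by the current states of $a,a',b,b',c$ and of four copies of the unobserved components. Their entries are polynomial in $(\theta,\theta',r)$.

The matrix $\mathbb F$ is block diagonal. Each block is the rate matrix of four independent copies of the frozen fast system, and is irreducible. Each block thus has a simple eigenvalue zero, and its other eigenvalues have negative real parts. This persists for nearby complex parameters, because the row sums remain zero.

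Let $\mathbb P(\epsilon)$ be the spectral projection of $\mathbb F+\epsilon\mathbb M$ for a small circle about zero. It is jointly holomorphic, being a contour integral of the resolvent (Kato [1966], Chapter II). Since $\mathbb F\,\mathbb P(0)=0$, the matrix
$$\mathbb B(\epsilon)=(\mathbb F+\epsilon\mathbb M)\mathbb P(\epsilon)/\epsilon$$
is holomorphic at $\epsilon=0$. A contour integral around the remaining eigenvalues shows that $e^{T(\mathbb F/\epsilon+\mathbb M)}$ differs from $e^{T\mathbb B(\epsilon)}\mathbb P(\epsilon)$ by at most $Ke^{-\gamma/\epsilon}$. This proves (4). Asymptotic expansions are unique, so the locally defined coefficients agree on overlaps.

Finally, $J_\epsilon(\theta,\theta,r)$ is nonnegative and increasing in $r$. If $j_0,\dots,j_{k-1}$ vanish at $(\theta,\theta,r)$, they therefore vanish for all smaller $r$. By analyticity, they vanish for all $r$. ∎

By the two lemmas, $\mathcal I_\epsilon\asymp\mathcal H_\epsilon\asymp\epsilon^{k(\theta)}$ when $k(\theta)$ is finite, and both quantities are exponentially small otherwise. For finite $\kappa$, it remains to prove that $k(\theta)\ge\kappa$ always, and that $j_\kappa(\theta,\theta,1)$ is not identically zero.

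### A.3 Cancellation and counting

One lemma serves for both bounds. For sets $D_1,D_2$ of slow nodes, let $d(D_1,D_2)$ be the least distance between a ring in $D_1$ and a ring in $D_2$. It is infinite if either set has no rings. Let $N$ be the total number of rings.

A *piece* consists of a nonempty *head* $D$, a *support* $S$ with $D\subseteq S\subseteq W$, and a function $\phi$ of the records in $S$ and the trajectories in $C$. We require $|\phi|\le K^{N+1}$, and also
$$
|\phi|\le K^{N+1}e^{-\gamma d(D_1,D_2)/\epsilon}\tag{5}
$$
for every division of $D$ into two nonempty sets $D_1,D_2$.

Fix a finite collection of pieces. A *configuration* $\alpha$ is a set of pieces whose heads partition $W$. Let $p_\alpha(a,b,c)$ be the conditional expectation, given $a,b,c$, of the product of its functions. For two configurations, put
$$\Delta_{\alpha,\alpha'}=p_\alpha(a,b,c)\,p_{\alpha'}(a',b',c)-p_\alpha(a',b,c)\,p_{\alpha'}(a,b',c).$$
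The pair is *linked* if a chain of overlapping supports, taken from either configuration, joins $A$ to $B$. Let $\alpha\vee\alpha'$ be the partition of $W$ obtained by merging overlapping heads.

**Lemma A.3**

1. *The sum of $\Delta_{\alpha,\alpha'}$ over all unlinked pairs is zero. If the pieces are assigned degrees, this holds separately for each total degree.*
2. *For every pair and every $r$, we have $\|\Delta_{\alpha,\alpha'}\|_r^2\lesssim\epsilon^{w(\alpha\vee\alpha')}$.*

*Proof.* (1) For an unlinked pair, let $U$ be the set of nodes reached from $A$ by chains of supports. Then $U\cap B=\emptyset$, and each support lies inside $U$ or outside it. The records of different nodes are conditionally independent given $a,b,c$. Hence
$$p_\alpha=f(a,c)\,g(b,c),\qquad p_{\alpha'}=f'(a,c)\,g'(b,c),$$
where $f$ and $f'$ come from the pieces inside $U$.

Exchange these pieces between $\alpha$ and $\alpha'$. In both configurations their heads partition $U$, so we again obtain configurations. The exchange is an involution, and it preserves $U$ and the total degree. It interchanges $f$ and $f'$, and so reverses the sign of $\Delta_{\alpha,\alpha'}$.

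(2) Consider one piece, and a minimum spanning tree on its head for the distances $d(i,j)$. Apply (5) to the division obtained by removing the longest edge. After decreasing $\gamma$, this gives
$$
|\phi|\le K^{N+1}\sum_{\tau}\prod_{ij\in\tau}e^{-\gamma d(i,j)/\epsilon},\tag{6}
$$
where $\tau$ ranges over the spanning trees of the complete graph on the head.

Take either of the two products in $\Delta_{\alpha,\alpha'}$. Its square is a product of four conditional expectations, for $\alpha,\alpha',\alpha,\alpha'$ in this order. Realize them on one probability space, drawing the hidden records and the silent rings conditionally independently for each factor.

For $i\in O$, all rings of $i$ in the four factors can be placed in one Poisson process $\mathcal T_i$ of constant rate. Indeed, the jumps of each copy of its trajectory, and each set of silent rings, can be obtained by thinning independent clocks of rate one. For $i\in H$, let $\mathcal T_i$ be the union of its clocks in the first two factors, and $\mathcal T_{\bar\imath}$ the union in the last two. We now have independent Poisson processes indexed by $O\cup H\cup\bar H$. Computing $N$ and $d$ from these larger sets of rings only increases the right side of (6).

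Choose a tree for every piece in each of the four factors. Their union is a graph on $O\cup H\cup\bar H$. A block of $\alpha\vee\alpha'$ with $n_O\ge1$ gives one connected component, with $n_O+2n_H$ nodes. A block with $n_O=0$ gives two components, with $n_H$ nodes each. A spanning forest of this graph therefore has exactly $w(\alpha\vee\alpha')$ edges.

Bound the factors of all other edges by one. Condition on the number $N_i$ of points in each process, so that the points are independent and uniform. Integrate out the leaves of the forest one at a time. A leaf $i$ with neighbor $j$ contributes at most $2N_iN_j\epsilon/(\gamma T)$. The remaining expectation over the counts is bounded, since Poisson variables have all exponential moments. ∎

### A.4 The upper bound

For nonempty $D\subseteq W$, let $\phi_D$ be the joint cumulant of $(L_i)_{i\in D}$ under $E_{\rm f}$. Then $E_{\rm f}\prod_iL_i$ is the sum of $\prod_D\phi_D$ over all partitions of $W$.

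The set $F(D)=\bigcup_{i\in D}F(i)$ contains all fast parents of its members. Disjoint sets of this kind evolve independently under $E_{\rm f}$. Hence $\phi_D=0$ unless $D$ is a cluster. Let $S$ consist of $D$ and its reduced parents outside $C$. Then $\phi_D$ depends only on the records in $S$ and the trajectories in $C$.

To check (5), note that the fast rates lie between two positive multiples of $1/\epsilon$. Over any interval of length $\epsilon$, all transition probabilities of the fast system are therefore bounded below by a positive constant, whatever the slow trajectories. It follows that the system forgets its state over a time $s$, up to an error $Ke^{-\gamma s/\epsilon}$ in total variation.

Given $D_1,D_2$, sort the rings of $D$ by time, and group them into maximal runs that belong to the same side. Consecutive runs are at least $d(D_1,D_2)$ apart. The joint law of the fast states at these rings is thus within $NKe^{-\gamma d(D_1,D_2)/\epsilon}$ of the product of their laws on the separate runs. Under this product law, the families $(L_i)_{i\in D_1}$ and $(L_i)_{i\in D_2}$ are independent, so the cumulant is zero. A cumulant is a polynomial in moments, and $|L_i|\le K^{N+1}$. This proves (5).

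The clusters therefore define pieces, and (2) gives $\Delta=\sum\Delta_{\alpha,\alpha'}$. If a pair is linked, then $\alpha\vee\alpha'$ is a connecting partition into clusters. Lemma A.3 now yields $\|\Delta\|_r^2\lesssim\epsilon^\kappa$, so $k(\theta)\ge\kappa$. If $\kappa=\infty$, there are no linked pairs, and $\Delta=0$. This proves everything in Theorem 3.1 except part 2.

### A.5 The lower bound

Assume $\kappa<\infty$.

**A family of networks.** Let each component $v$ start from $\nu_v$. For $x'\ne x$, set
$$
q^v_{x,x'|\cdot}=\nu_v(x')\big(1+\sigma_v(x')\,g_v\big),\qquad g_v=\sum_{\emptyset\ne R\subseteq\mathrm{Par}(v)\setminus C}\beta^{|R|+1}\prod_{u\in R}\sigma_u .
$$
For small real $\beta$ this defines $\theta_\beta\in\Theta$, and
$$L_i=\prod_{\text{rings }t\text{ of }i}\big(1+\sigma_i(t)g_i(t)\big).$$
Let $\Delta^{(n)}$ be the coefficient of $\beta^n$ in $\Delta_{\theta_\beta}$.

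Suppose that $j_\kappa(\theta,\theta,1)$ vanishes identically. By the upper bound and the Cauchy–Schwarz inequality, $j_k(\theta_\beta,\theta_{\beta'},1)=0$ for all $k\le\kappa$ and all small real $\beta,\beta'$. The same then holds for small complex $\beta,\beta'$. By (4), $|J_\epsilon(\theta_\beta,\theta_{\beta'},1)|\lesssim\epsilon^{\kappa+1}$ uniformly on a complex bidisc. Cauchy's formula for the coefficient of $\beta^n\beta'^n$ gives
$$
\|\Delta^{(n)}\|_1^2\lesssim\epsilon^{\kappa+1}\qquad\text{for every }n.\tag{7}
$$
We will find an $n$ for which this is false.

**Diagrams.** An *event* consists of a node $v$, a nonempty set $R\subseteq\mathrm{Par}(v)\setminus C$, and a time $t$. Its degree is $|R|+1$. It has a *write leg* at $v$, and a *read leg* at each $u\in R$, all at time $t$.

Expanding $\prod_iL_i$ gives a sum over events at slow nodes, placed at distinct rings of their nodes. The generator of a fast component is
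$$f\mapsto\epsilon^{-1}\big(\nu_v(f)-f+g_v\,\nu_v(\sigma_vf)\big).$$
Expand $E_{\rm f}$ in a Dyson series in the last term. This adds events at fast nodes, whose times are integrated against $dt/\epsilon$.

Each leg at a slow node $i$ contributes a factor $\sigma_i(t)$. Since the unperturbed fast components are independent, the legs at a fast node $v$, at times $t_1<\dots<t_k$, together contribute
$$
\nu_v\big(\mathbb O_1\mathbb S_{t_2-t_1}\mathbb O_2\cdots\mathbb S_{t_k-t_{k-1}}\mathbb O_k1\big),\qquad \mathbb S_tf=\nu_v(f)+e^{-t/\epsilon}\big(f-\nu_v(f)\big).\tag{8}
$$
Here $\mathbb Of=\sigma_vf$ for a read leg, and $\mathbb Of=\nu_v(\sigma_vf)$ for a write leg.

Regard (8) as a moment function of the set of legs. Write it as a sum, over partitions of that set, of products of cumulants. We call the blocks *knots*, and their cumulants *weights*. The weights have three properties.

- **(K1)** A knot whose last leg is a write leg has weight zero.
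- **(K2)** A knot with two legs at times $s<t$, the later one a read leg, has weight $e^{-(t-s)/\epsilon}$.
- **(K3)** A knot with $k$ legs that span a time $s$ has weight at most $K_ke^{-s/(k\epsilon)}$ in absolute value.

For (K1), a write leg annihilates the constant function, so every moment that contains the last leg is zero. For (K2), moments of single legs vanish, and (8) gives the stated value. For (K3), all moments factor across the largest gap, up to an error $Ke^{-s/(k\epsilon)}$. Exact factorization would make the cumulant zero.

A *diagram* is a list of $m$ events with unspecified times, together with a partition of the legs at each fast node into knots. Its *value* is the product of its slow signs and knot weights, summed and integrated over the event times, and divided by $m!$. The coefficient of $\beta^n$ in $E_{\rm f}\prod_iL_i$ is the sum of the values of the finitely many diagrams of degree $n$.

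Join two events if they have legs in a common knot, or write at the same slow node. This divides a diagram into connected parts. A part with no slow event has value zero, by (K1) applied to its latest event. Every other part defines a piece. Its head is the set of slow nodes at which it writes, its support also includes the slow nodes that it reads, and its function is its value.

To verify (5), note that for any division $D_1,D_2$ of the head, some event at $D_1$ is joined to an event at $D_2$ by a chain of knots. Half of the decay in (K3) gives the exponential factor in (5). Every fast event is joined to a slow event by a chain of knots, so the other half makes all the integrals $dt/\epsilon$ bounded. There are at most $N^m$ placements of the slow events.

For a node $i\in W$ at which nothing is written, use the piece with head and support $\{i\}$ and function $1$. Values multiply over parts, with the factorials accounting for the interleaving of their lists. Lemma A.3 therefore expresses $\Delta^{(n)}$ as a finite sum over linked pairs of diagrams of total degree $n$.

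**Unfoldings.** An *unfolding* is a finite directed multigraph $\Gamma$ of the following kind. It has one vertex for each node of $W$, and any number of vertices labeled by fast nodes. Each of its edges lies over an edge of $\mathcal G$ whose tail is outside $C$. We use the following terms.

- Its *districts* are the connected components left after deleting all edges with a slow tail. They induce a partition of $W$, whose cost is denoted by $w(\Gamma)$.
- Its *size* is the number of edges plus the number of vertices that have an incoming edge.
- It is *active* if a path joins $A$ to $B$, with directions ignored, and every non-isolated vertex is an ancestor of $O$.

A pair of diagrams defines an unfolding. Its fast vertices are the knots of both diagrams. Each read leg gives an edge, from the vertex holding that leg to the vertex holding the write leg of the same event. The districts induce the partition $\alpha\vee\alpha'$, and the pair is linked precisely when a path joins $A$ to $B$. The size is at most the total degree. Equality holds precisely when no vertex holds two write legs.

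*A linked pair with a nonzero contribution has an active unfolding.* To see this, let $U$ be the set of vertices that are not ancestors of $O$. Every edge that starts in $U$ ends in $U$. So if $U$ has a non-isolated vertex, one of the two diagrams has an event that writes in $U$. Fix the rings and the event times of that diagram, and take its latest such event. The vertex at which it writes holds no later leg of this diagram. If that vertex is a knot, its weight is zero by (K1). If it is a hidden node, the sign drawn at that ring occurs exactly once, and averages to zero.

Call an unfolding a *connector* if its edges form a tree with the following description. There is a path from $A$ to $B$. Each collider on it, meaning a vertex at which two edges of the path arrive, has a directed path to $C$, possibly of length zero. These directed paths are disjoint, and meet the main path only at their starting points. There are no other edges, and only the two ends of the main path lie in $A\cup B$. A connector is active.

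**Lemma A.4** *Every active unfolding contains a connector.*

*Proof.* At each non-isolated vertex outside $O$, select an edge that begins a shortest directed path to $O$. The selected edges form disjoint trees directed toward roots in $O$. Contract these trees, and take a shortest path from a tree rooted in $A$ to a tree rooted in $B$. The intermediate trees are rooted in $C$.

Lift this path to a path between the first and last roots. It has no collider in the first or last tree. In an intermediate tree, it follows selected edges from its two entry points to the vertex where they merge, and only that vertex can be a collider. If it is one, add its selected path to the root. ∎

**The choice of degree.** There is an active unfolding of cost $\kappa$. To construct it, take an optimal connecting partition. For each reduced edge with tail outside $C$, insert a directed path that realizes it, using new fast vertices. In each block, choose a spanning tree of sibling relations. For each of these relations, insert a new copy of a common fast ancestor, with new paths to the two siblings. The districts then induce the chosen partition, and $A$ is joined to $B$. Each hidden node remains an ancestor of $O$, because a shortest directed path from it to $O$ uses no edge that leaves $C$.

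Let $n$ be the least size of an active unfolding of cost at most $\kappa$. Call the unfoldings that attain it *minimal*, ignoring isolated fast vertices. Deleting edges reduces the size and, by (W1), does not increase the cost. By Lemma A.4, every minimal unfolding is a connector.

Moreover, the two parents of a collider in a minimal unfolding have different labels. Otherwise both are fast, and we could identify them and delete one of the resulting parallel edges. The new unfolding would be active and smaller, with the same partition of $W$.

Each minimal unfolding thus comes from a diagram of degree $n$. Place one event at every vertex that has parents, let it read those parents, and let the fast vertices be the knots. Call these diagrams minimal too.

Now consider the linked pairs that contribute to $\Delta^{(n)}$. By Lemma A.3, those of cost greater than $\kappa$ have total norm $\lesssim\epsilon^{(\kappa+1)/2}$. Each remaining pair has an active unfolding of cost at most $\kappa$ and size at most $n$. This unfolding is minimal, and no vertex holds two write legs.

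In such a connector, each observed vertex of the tree holds exactly one leg. Every other vertex of the tree holds exactly two. If the two legs at a hidden node belong to different diagrams, the contribution is zero, since a single sign has mean zero. The two legs of a knot always belong to the same diagram. As the tree is connected, one diagram of a contributing pair contains all the events, and the other is empty.

For a minimal diagram $\Gamma$, let $f_\Gamma$ be the conditional expectation of its value given $a,b,c$. Let $f=\sum_\Gamma f_\Gamma$. We have shown that, up to an error of norm $\lesssim\epsilon^{(\kappa+1)/2}$,
$$
\Delta^{(n)}=f(a,b,c)-f(a',b,c)-f(a,b',c)+f(a',b',c).\tag{9}
$$
Each minimal diagram has exactly one leg in $A$ and one in $B$. Hence $f$ averages to zero over $a$ and also over $b$, and the four terms are orthogonal. The right side of (9) has squared norm $4E[f^2]$. It remains to prove that $E[f^2]\gtrsim\epsilon^\kappa$.

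**Minimal diagrams do not cancel.** Average a minimal diagram over the hidden records. A hidden node with two read legs, at times $s$ and $t$, contributes $e^{-|t-s|}$. For a hidden node with a write leg at $s$ and a read leg at $t$, the sum over rings becomes integration against $e^{-(t-s)}\mathbf 1_{s<t}\,ds$. The knots are evaluated by (K1) and (K2). Let $\Psi_\Gamma\ge0$ be the product of all these factors, as a function of the event times.

An observed node $i$ with a read leg contributes $\sigma_i(t)$. With a write leg it contributes the random measure
$$M_i=E\Big[\sum_{\text{rings }t}\sigma_i(t)\,\delta_t\ \Big|\ X_i\Big]=\sum_{\text{jumps }t}\sigma_i(t)\,\delta_t+\nu_i(X_i(t))\,\sigma_i(t)\,dt .$$
This is a compensated jump measure. Both $\sigma_i$ and $M_i$ are centered, and
$$
\begin{aligned}
E[\sigma_i(s)\sigma_i(t)]&=e^{-|t-s|},\\
E[M_i(ds)\,\sigma_i(t)]&=e^{-(t-s)}\mathbf 1_{s<t}\,ds,\\
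E[M_i(ds)M_i(dt)]&=\Big(1-\sum_x\nu_i(x)^2\Big)\delta_s(dt)\,ds .
\end{aligned}\tag{10}
$$
All three are nonnegative, and different nodes are independent. Therefore $E[f_\Gamma f_{\Gamma'}]\ge0$ for any two minimal diagrams, and $E[f^2]\ge E[f_\Gamma^2]$ for any one of them. Using (10) and $e^{-|t-s|}\ge e^{-T}$, we get
$$
E[f_\Gamma^2]\ \ge\ \gamma\int\Big(\int\Psi_\Gamma\prod_{\text{hidden events}}dt\prod_{\text{fast events}}\frac{dt}{\epsilon}\Big)^2\prod_{\text{observed events}}dt .\tag{11}
$$

We restrict these integrals to a convenient region. Contracting the districts of the connector leaves a directed tree. We can therefore give the districts disjoint time windows of fixed length, so that every edge between districts points to a later window.

A slow vertex without parents is a district of cost zero and has no event. Every other district contains a slow vertex, and each of its slow vertices has an event. In each such district, choose one slow event, observed if possible, and let its time $t$ range over the middle third of the window. Let the other slow events range over $(t,t+\epsilon)$. Let the fast events range over consecutive intervals of length $\epsilon$ just before $t$, in an order compatible with the edges.

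For small $\epsilon$, every write leg then precedes the read leg at the same vertex, and the two legs of every knot are within $K\epsilon$ of each other. Hence $\Psi_\Gamma\ge\gamma$ on this region, and each fast integration contributes one.

A district with $n_O\ge1$ contributes order $\epsilon^{n_H}$ to the inner integral in (11), and order $\epsilon^{n_O-1}$ to the outer one. A district with $n_O=0$ contributes order $\epsilon^{n_H-1}$ to the inner integral. By (1),
$$E[f^2]\ \ge\ E[f_\Gamma^2]\ \gtrsim\ \epsilon^{w(\Gamma)}\ \ge\ \epsilon^\kappa .$$

Together with (9), this contradicts (7). Thus $\theta\mapsto j_\kappa(\theta,\theta,1)$ is a nonzero real-analytic function on the connected set $\Theta$, and $k(\theta)=\kappa$ wherever it does not vanish. This completes the proof of Theorem 3.1. ∎
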